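# Feature Dropout as Boosting: Learning All Features from a Shortcut Learner under Gaussian View Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Can augmentations make a contrastive learner acquire every feature, when the learner takes whichever shortcut it finds? We prove that they can, provided one view is a linear combination of the features plus nondegenerate Gaussian noise. The features may have any joint distribution with finite fourth moments. This covers the model of Tamkin et al. (2022) with correlations below one, and also general data under additive Gaussian noise.

The learner is an arbitrary nonlinear black box. It only has to beat chance by $\gamma$ whenever some feature keeps correlation above $\rho$ across views. We construct a polynomial-time viewmaker that drops what the learner has found so far. The learner runs out of shortcuts within $O(\mathcal D/\gamma^2)$ rounds, where $\mathcal D$ is the average KL divergence of the view, given the input, from a standard Gaussian. For a small enough inverse-polynomial $\rho$, its concatenated encoders and a label-free decoder then nearly match the accuracy of the view on every downstream task at once. If the view is marginally standard Gaussian, the mean squared perturbation is at most twice the information learned, up to an arbitrarily small error.

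The key step is an *exposure inequality*: after dropout, unlearned information remains visible as linear correlation between the views. In both settings above, we also prove such an inequality for the viewmaker of least distortion. Conversely, in the model of Tamkin et al., fixed augmentation schedules cannot correct such learners, and label-preserving schemes need exponentially many samples.

## 1 Introduction

A pretrained representation is meant to serve tasks that are unknown during pretraining. Contrastive objectives give the encoder little reason to prepare for all of them. Once a few features identify the positive pair in a batch, the loss is nearly zero and the other features can be ignored. This is known as feature suppression (Chen et al., 2021; Robinson et al., 2021).

Tamkin et al. (2022) proposed that augmentations counter suppression through **feature dropout**. They observed that viewmaker networks (Tamkin et al., 2021), which learn adversarial perturbations of bounded size, obscure task labels and yet help the encoder learn several tasks. This departs from the principle that good views preserve the label (Tian et al., 2020). Their theorem treats one gradient step of a linear encoder, with noise added to a feature that is specified in advance. It leaves open whether a viewmaker can make a nonlinear learner acquire all the features.

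Nonlinear learners raise two difficulties. The first is **re-encoding**. A shortcut with $b$ bits has $2^b$ linearly independent functions, so a learner can keep returning features that look new but contain nothing new. The second is **collateral damage**. If the learner encodes products of features, then dropping those products alters features that it has not learned. The viewmaker might hide the signal that the learner needs next.

We overcome both when the features enter one view linearly, under Gaussian noise. Our viewmaker reveals the view gradually and subtracts a running prediction made from the learned representation. Any encoder that beats chance on the resulting views yields a fixed improvement of this prediction, which limits re-encoding. An **exposure inequality** limits collateral damage: for the learned representation $\Phi$, however nonlinear,

$$\text{information missing from }\Phi\;\lesssim\;\text{linear correlation left between the views}.$$

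Together these facts give a boosting theorem (Theorem 4.1 and Corollary 4.2). A learner that finds *some* shortcut whenever a feature is visible is forced to encode *all* the features.

The effect is not special to our construction. Theorem 4.3 proves exposure inequalities for the smallest perturbation that makes the view independent of $\Phi$ while keeping its marginal law. For Gaussian views the constant is sharp. These results suggest a role for each half of the viewmaker objective: the adversary stops the learner from repeating itself, and the limit on distortion keeps the unlearned features easy to find.

## 2 Fixed and label-preserving augmentations cannot correct a shortcut learner

Let $U$ be an input and $\tilde V\in\mathbb R^n$ its augmented view. The *edge* of an encoder $g$ with a critic $s$ taking values in $[-1,1]$ is

$$\operatorname{edge}(g,s)=\mathbb E\,s(g(U),\tilde V)-\mathbb E\,s(g(U'),\tilde V),$$

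where $U'$ is an independent input. By Jensen's inequality, an InfoNCE loss of at most $\log m-\gamma/\tau$, with batch size $m$ and temperature $\tau$, implies an edge of at least $\gamma$.

Training proceeds in rounds. In each round a *learner with edge $\gamma$* is shown the current distribution of pairs. It either stops or returns some $(g,s)$ with edge at least $\gamma$. It may choose among such answers adversarially, which allows for any simplicity bias. The representation after $T$ rounds is $\Phi=(g_1(U),\dots,g_T(U))$.

Two natural approaches fail against such learners, already in the $K$-feature Gaussian model of Tamkin et al. Appendix A gives formal statements.

First, the augmentations cannot be fixed in advance. Given any fixed schedule, a learner can ignore $99\%$ of the inputs and lose only a constant factor in its edge.

Second, adaptivity is insufficient if labels are preserved. Suppose the features have a constant correlation across views. Then $O(\log N_0)$ of them separate all positive pairs from all negative pairs in a pool of $N_0$ samples. Reweighting, hard negative mining and label-preserving edits all leave these features useful. Such schemes need $e^{\Omega(K)}$ samples to force all $K$ features.

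## 3 A Viewmaker That Drops What Has Been Learned

The viewmaker receives a base pair $(U,V)$ with $V\in\mathbb R^n$. As in the analysis of Tamkin et al., it perturbs only $V$. Its parameters $M_0,\kappa,R,\delta,L,N$ are set in Appendix B.1.

**Views.** Draw an independent Brownian motion $\beta^0$ and form the bridge

$$B_t=tV+\beta^0_t-t\beta^0_1,\qquad 0\le t\le1 .$$

Only its values on the grid $\{0,1/L,\dots,1\}$ are needed. Write $\underline t$ for the last grid point at or before $t$.

A *predictor* is an $\mathbb R^n$-valued process $b$ with $|b_t|\le R$ that is constant on grid intervals. Its value $b_t$ is a function of $\Phi$, an independent seed $\omega$, and the grid values of $B$ up to time $\underline t$. It defines

$$W_t=B_t-\int_0^t b_{t'}\,dt',\qquad \tilde V=W_1=V-\int_0^1b_t\,dt .$$

**Training.** Start with $b=0$ and repeat the following steps. After every update, project each $b_t$ onto the ball of radius $R$.

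1. *Calibrate.* Let $q_t=B_{\underline t}-\underline t\,b_t$. The *tests* are the processes $\pm b$ and $\pm e_ie_j^\top q$ for $i,j\le n$. For each test $\psi$, estimate $\mathbb E\int_0^1\psi_t\cdot dW_t$ to within $\kappa/2$ from fresh samples. If an estimate exceeds $3\kappa/2$, add $\kappa\psi/(9M_0^2)$ to $b$ for one such test and calibrate again.

2. *Learn.* Show the pairs $(U,\tilde V)$ to the learner. If it stops, halt. Otherwise it returns $(g,s)$, and we append $g(U)$ to $\Phi$.

3. *Drop.* Add to $b$ the step process $\hat\phi$ that vanishes for $t\ge1-\delta$ and, at earlier grid times, equals

$$\hat\phi_t=\frac{\sum_{j=1}^N f_jG_j}{\sqrt{1-t}\,\sum_{j=1}^N f_j},\qquad f_j=1+\frac\gamma8\Big(s(g(U),y_j)-s(g(U_j'),y_j)\Big).$$

Here $y_j=W_t+\sqrt{1-t}\,G_j$, with $W$ taken from before the update. The $G_j$ are fresh standard Gaussians and the $U'_j$ are fresh unlabeled inputs. Both are part of the seed.

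**Decoder.** Given only $\Phi$, start from $\hat B_0=0$ and iterate

$$\hat B_{t+1/L}=\hat B_t+b_t(\Phi,\omega,\hat B)/L+\mathcal N(0,I/L).$$

The output is $\hat V=\hat B_1$. Neither the viewmaker nor the decoder uses labels or is told what the features are.

## 4 Theoretical Analysis of Feature Dropout with Nonlinear Learners

### 4.1 Data Model and Setting

The input $U$ takes values in any standard Borel space. It has features $z_1(U),\dots,z_K(U)$, each with mean zero and variance one. They may be nonlinear in $U$ and arbitrarily dependent. The base view is

$$V=X+\Sigma^{1/2}\xi,\qquad X=\sum_{k=1}^K\alpha_kz_k(U)\,\mu_k. \tag{1}$$

Here $\alpha_k>0$, the $\mu_k$ are unit vectors, and $\xi$ is independent of $U$ with the standard Gaussian law $\mathcal N$. We assume

$$\sigma^2I\preceq\Sigma\preceq I\ \text{ with }\sigma>0,\qquad \mathbb E|X|^4\le M^4 .$$

Of these quantities, the algorithm knows only $n$, $\sigma$ and $M$. Two cases are of particular interest.

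**The model of Tamkin et al.** Here $U$ is standard Gaussian, the $\mu_k$ are orthonormal, $z_k=\mu_k^\top U$, and $\Sigma=I-\sum_k\alpha_k^2\mu_k\mu_k^\top$. Then $V\sim\mathcal N$, and task $k$ is to predict $\operatorname{sign}(z_k)$. We need $\sigma^2=1-\max_k\alpha_k^2>0$, which can be arranged by mixing a little noise into $V$.

**Raw data.** Here $U\in\mathbb R^n$ has any centered distribution with a finite fourth moment, and $V=U+\xi$ in units of the noise level. The $z_k$ are the standardized coordinates of $U$. The tasks are arbitrary.

We write

$$\mathcal D_0=\mathrm{KL}(P_V\|\mathcal N),\qquad \mathcal D=\mathbb E\,\mathrm{KL}(P_{V|U}\|\mathcal N)=I(U;V)+\mathcal D_0 .$$

In the first case $\mathcal D_0=0$ and $\mathcal D=-\frac12\sum_k\log(1-\alpha_k^2)$. The *remaining correlation* of feature $k$ in an augmented view is

$$\tilde\alpha_k=\mathbb E\big[z_k(U)\,\mu_k^\top\tilde V\big].$$

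A learner with edge $\gamma$ is *$(\rho,\gamma)$-weak* if it stops only when $\tilde\alpha_k\le\rho$ for every $k$. It never has to return any of the features $z_k$.

### 4.2 Main Results

Running times count real arithmetic, Gaussian draws, samples of $(U,V)$, and evaluations of encoders and critics at unit cost. They exclude the learner's own work.

**Theorem 4.1 (Feature dropout is boosting).** *Assume model (1), let $\gamma,\epsilon\in(0,1]$, and train the viewmaker of Section 3 against any learner with edge $\gamma$. With probability at least $1-\epsilon$, the following hold at every call to the learner, where $T$ is the number of encoders returned so far.*

*(a) Progress:*
$$I(\Phi;V)+\mathcal D_0\ge\gamma^2T/32 .$$
*In particular, the learner returns at most $32\mathcal D/\gamma^2$ encoders.*

*(b) Distortion:*
$$\mathbb E|\tilde V-V|^2\le2I(\Phi;V)+2\mathcal D_0+\epsilon .$$

*(c) Exposure:*
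$$I(U;V\mid\Phi)\;\le\;\mathbb E\,\mathrm{KL}\big(P_{V|U}\,\|\,P_{\hat V|U}\big)\;\le\;\frac1{2\sigma^2}\sum_{k}\alpha_k\tilde\alpha_k+\epsilon .$$

*Training, generating a view, and decoding take time polynomial in $n,M,1/\sigma,1/\gamma,1/\epsilon$.*

**Corollary 4.2 (All tasks are learned).** *Suppose also that the learner is $(\rho,\gamma)$-weak, and put $\Delta=\rho\sum_k\alpha_k/(2\sigma^2)+\epsilon$. On the event of Theorem 4.1, the final representation has the following property. For every $J\ge1$, every label $y(U)$ and every classifier $c$,*

$$\Pr[c(\hat V_1,\dots,\hat V_J)\ne y(U)]\le\Pr[c(V_1,\dots,V_J)\ne y(U)]+\sqrt{J\Delta/2}.$$

*Given $U$, the $V_j$ are independent base views and the $\hat V_j$ are independent decodings of $\Phi$.*

*In the model of Tamkin et al., every task $k$ therefore has a linear probe on $\frac1J\sum_j\hat V_j$ with error at most $1/(\pi\alpha_k\sqrt J)+\sqrt{J\Delta/2}$.*

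The edge $\gamma$ may be much smaller than $\rho$. In the model of Tamkin et al., clipping $z_k$ and $\mu_k^\top\tilde V$ gives an edge polynomial in $\rho\sigma/n$ whenever $\tilde\alpha_k>\rho$, so weak learners exist.

For an illustration in that model, consider a learner that prefers even functions such as $z_iz_j$. Its representation misses the global sign of $z$. By (c), for small $\epsilon$ some feature stays visible, and by (a) the useful even functions run out. For small $\rho$ the learner must then encode the sign.

**Two augmented views and a shared encoder.** For raw data, the results also apply when the learner sees two views $\tilde V,\tilde V'$ that are independent given $U$. Suppose it returns a single encoder $f$ with $|f|\le1$, used with the inner product critic. Append a random seed to $U$ and generate $\tilde V'$ from an unused part of it. Then $g(U)=f(\tilde V')$ and $s(a,v)=a\cdot f(v)$ have the same edge. Moreover,

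$$\operatorname{Cov}(\mu_k^\top\tilde V,\mu_k^\top\tilde V')=\operatorname{Var}\big(\mathbb E[\mu_k^\top\tilde V\mid U]\big)\ge\tilde\alpha_k^2 .$$

It thus suffices that the learner stops only when all these covariances are at most $\rho^2$. In this version $\Phi$ is a randomized representation.

We next consider the ideal viewmaker. For any representation $\Phi=\Phi(U)$, let $V^\Phi$ minimize $\mathbb E|\tilde V-V|^2$ among all $\tilde V$ that have the law of $V$ and are independent of $\Phi$. We do not claim that it can be computed efficiently.

**Theorem 4.3 (Least-distortion dropout exposes what is unlearned).** *Assume model (1), let $\Phi$ be any measurable representation, and take $\tilde V=V^\Phi$.*

*(a) An encoder $g$ with edge $\gamma$ satisfies $I(\Phi,g(U);V)\ge I(\Phi;V)+\gamma^2/2$. Against this viewmaker a learner therefore returns at most $2I(U;V)/\gamma^2$ encoders.*

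*(b) If $V\sim\mathcal N$, then*
$$\sum_k\alpha_k\tilde\alpha_k\ge2\sigma\,I(U;V\mid\Phi).$$
*For every $\sigma<1$, the constant $2\sigma$ is best possible.*

*(c) If $\Sigma=I$, and $X'$ is a copy of $X$ drawn independently given $\Phi$, then*
$$\sum_k\alpha_k\tilde\alpha_k\ge\frac{3}{8\,\mathbb E|V|^2}\Big(\mathbb E\min\{|X-X'|,1\}\Big)^2 .$$

For raw data, part (c) says that the linear correlations can become small only when inputs with the same representation are nearly identical.

Minimality matters here. In the model of Tamkin et al. with $n\ge2K$ and $\Phi$ constant, a rotation of $V$ can keep its law and all of its information while making every $\tilde\alpha_k$ zero.

Appendix B contains the proofs, with an overview in Section B.3.

## 5 Related work

**Feature suppression.** The closest work is Tamkin et al. (2022), who supplied the hypothesis and the Gaussian model. Their result compares single gradient steps of a linear encoder. Ours gives a final guarantee for all tasks with arbitrary encoders, under a different training procedure. Xue et al. (2023) analyze suppression for linear encoders under the spectral loss. Wen and Li (2021) analyze random masking for shallow ReLU networks on sparse coding data. Proposed remedies include latent perturbations (Robinson et al., 2021), multistage negative sampling (Zhang et al., 2024), and objectives motivated by sufficient dimension reduction (Wu et al., 2026). Like Zhang et al., we concatenate the encoders from successive stages.

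**Sufficient representations.** Oko et al. (2025) and Lin and Mei (2025) derive downstream guarantees from approximate sufficiency, which is the quantity $I(U;V\mid\Phi)$. They obtain it from a nearly optimal contrastive loss. The finite-batch bound of Lin and Mei has constants polynomial in a bound on the density ratio, and that bound is at least $e^{I(U;V)}$. Within model (1), we need only a small edge, and the number of rounds is linear in $\mathcal D$. Rhodes et al. (2020) and Sordoni et al. (2021) also split large mutual information into smaller contrastive problems.

**Boosting and transport.** The passage from weak to strong learning is due to Schapire (1990), and our updates are a form of gradient boosting (Friedman, 2001). Transforming data to remove structure already found goes back to projection pursuit (Friedman, 1987). Alvarez-Melis et al. (2022) turn distinguishers into likelihood improvements for sequence models. Least-distortion erasure appears in fair data repair (Gordaliza et al., 2019) and concept erasure (Belrose et al., 2023).

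Our tools are the drift of Föllmer (1985) and the contraction theorem of Caffarelli (2000). Theorem 4.1(b) follows Lehec's (2013) proof of Talagrand's inequality; see Beigi et al. (2025) for an algorithmic version of that inequality. For the ideal predictor and $\Sigma=I$, the exposure identity reduces to Duncan's (1970) formula. Our contribution is to learn a suitable predictor from arbitrary contrastive critics, and to prove exposure both for the learned predictor and for least-distortion erasure.

## 6 Discussion and Conclusion

In model (1), feature dropout removes feature suppression whatever the learner's bias. Dropping the learned representation forces each round to make progress, and the exposure inequality ensures that a useful signal remains until the representation is nearly sufficient.

The results have limits. The features must enter one view linearly under Gaussian noise, so we do not cover base augmentations such as cropping. We concatenate encoders and use a nonlinear decoder, and we make no claim about linear probes on $\Phi$ itself. We do not analyze gradient descent-ascent on a neural viewmaker with a fixed $L_1$ budget. Our distortion is allowed to grow as more is learned, and our polynomials are large.

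The control of distortion is an essential part of the statement. Without it, one could replace the view by a one-bit encoding of a regression residual and use supervised boosting. Our theorems show that dropping what has been learned is enough. For strongly non-Gaussian data, however, the term $\mathcal D_0$ makes Theorem 4.1(b) weak, and Theorem 4.3 is not algorithmic. An efficient viewmaker of nearly least distortion for such data remains open.

## A Formalization of the observations in Section 2

We use the model of Tamkin et al. and write $y_k(w)=\operatorname{sign}(\mu_k^\top w)$.

**Proposition A.1 (Fixed schedules).** *Fix augmented views $\tilde V_1,\dots,\tilde V_T$ in advance, and let $(g_i,s_i)$ have edge $\gamma_i$ on $(U,\tilde V_i)$. For every $p\in(0,1)$ there are answers with edges $p\gamma_i$ such that every classifier on their representation has error at least $(1-p)/2$ on every task.*

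*Proof.* Let

$$w_i(u)=\mathbb E[s_i(g_i(u),\tilde V_i)\mid U=u]-\mathbb E\,s_i(g_i(u),\tilde V_i),$$

so that $\mathbb E w_i(U)=\gamma_i$. The law of $U$ has no atoms. By Lyapunov's convexity theorem there is a set $\mathcal E$ with $\mathbb E[1_{\mathcal E}w]=p\,\mathbb Ew$ for each $w\in\{1,w_1,\dots,w_T,y_1,\dots,y_K\}$.

Outside $\mathcal E$, replace each $g_i$ by a symbol $\bot$, and set $s_i(\bot,\cdot)=0$. The edges become $p\gamma_i$. The complement of $\mathcal E$ has probability $1-p$, and on it the representation is constant and every label is balanced. ∎

**Proposition A.2 (Label-preserving schemes).** *Let all $\alpha_k=\alpha$, and put $\theta=\frac2\pi\arcsin\alpha$. Draw a pool of $N_0$ pairs $(u^{(i)},v^{(i)})$. In each round, let a scheme adaptively choose any distribution over triples consisting of an anchor $u^{(i)}$, an edit of $v^{(i)}$ as the positive, and an edit of some $v^{(j)}$ with $j\ne i$ as the negative. Assume that under this distribution each of the two edits changes each label $y_k$ with probability at most $\theta/16$.*

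*Let $k_0=\lceil32\theta^{-2}\log(100N_0^2)\rceil$ and suppose $k_0<K$. With probability at least $0.99$ over the pool, some learner attains edge $\theta/4$ in every round, while its representation is independent of the last $K-k_0$ labels.*

Here the edge is the mean score of the positive minus that of the negative.

*Proof.* The agreement $\frac1{k_0}\sum_{k\le k_0}y_k(u^{(i)})y_k(v^{(j)})$ has mean $\theta$ if $i=j$ and mean $0$ otherwise. By Hoeffding's inequality and a union bound, with probability at least $0.99$ it is at least $3\theta/4$ for all $i=j$ and at most $\theta/4$ for all $i\ne j$.

The edits change each of the two mean agreements by at most $\theta/8$. So in every round some $k\le k_0$ gives edge at least $\theta/4$ with $g=y_k$ and $s(a,v)=a\,y_k(v)$. The learner returns this pair. ∎

## B Full proofs of the theorems

### B.1 Notation

Expectations are over a fresh pair, bridge and seed, with the training history held fixed. We write $|\cdot|$ for the Euclidean norm. For processes we put

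$$\langle\phi,\psi\rangle=\mathbb E\int_0^1\phi_t\cdot\psi_t\,dt,\qquad\|\phi\|^2=\langle\phi,\phi\rangle .$$

Let $\mathcal F_t$ be generated by $U$, $\omega$ and the bridge up to time $t$. The parameters are

$$M_0=M+\frac{2\sqrt n}{\sigma},\qquad \kappa=\frac{\epsilon\sigma^2}{4n^2},$$

$$R=2M_0^3\max\Big\{\frac{36M_0^2}{\kappa^2},\frac{64}{\gamma^2}\Big\},\qquad \frac1\delta=\Big\lceil\Big(\frac{128R}{\gamma^2}\Big)^2\Big\rceil .$$

Finally, $N$ and a multiple $L$ of $1/\delta$ are chosen large enough for (5) and (7) below. Polynomial values suffice.

### B.2 Preliminaries

**Fact 1 (Föllmer, 1985; see Lehec, 2013).** Let $b^*_t=(\mathbb E[V\mid U,B_t]-B_t)/(1-t)$. Then $\beta_t=B_t-\int_0^tb^*$ is an $\mathcal F_t$-Brownian motion, and $\frac12\|b^*\|^2=\mathcal D$.

We can compute $b^*$ in model (1). Let $\Lambda_t=(1-t)I+t\Sigma$, so that $\sigma^2I\preceq\Lambda_t\preceq I$. Given $U$, we have $B_t\sim\mathcal N(tX,t\Lambda_t)$ and $\operatorname{Cov}(V,B_t)=t\Sigma$. Gaussian conditioning gives

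$$b_t^*=\Lambda_t^{-1}\big(X-(I-\Sigma)B_t\big)=X-\Lambda_t^{-1}(I-\Sigma)(B_t-tX). \tag{2}$$

The last term is a centered Gaussian with covariance at most $\sigma^{-2}I$. Hence $\mathbb E|b_t^*|^4\le M_0^4$, and similarly $\mathbb E|B_t|^4\le M_0^4$. In particular $\mathcal D\le M_0^2/2$.

**Fact 2 (Girsanov; see Lehec, 2013).** Suppose $dW_t=r_t\,dt+d\beta_t$ with $r$ adapted and square integrable. The law of $W$ has KL divergence at most $\frac12\mathbb E\int|r_t|^2dt$ from that of Brownian motion. The same holds on any subinterval, conditionally on the past.

**Fact 3 (Optimal transport).** Let $\nu$ and $\pi$ be smooth positive densities on $\mathbb R^n$ with finite second moments. Their unique optimal coupling for squared distance is given by the gradient $\Psi$ of a convex function (Brenier, 1991). This map is a smooth diffeomorphism (Cordero-Erausquin and Figalli, 2019).

If $\pi=\mathcal N$ and $\nabla^2(-\log\nu)\preceq\Sigma^{-1}$, then $\nabla\Psi\preceq\Sigma^{-1/2}$. This is the anisotropic form of Caffarelli's theorem (Valdimarsson, 2007; Chewi and Pooladian, 2023).

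### B.3 Approach and Lemmas

**Intuition for the proof of Theorem 4.1.** Define the *residual* and the *gain* of a process $b$ by

$$r=b^*-b,\qquad\Gamma(b)=\langle b,b^*\rangle-\tfrac12\|b\|^2=\mathcal D-\tfrac12\|r\|^2 .$$

The path that produces the view satisfies $dW_t=r_t\,dt+d\beta_t$. If $r$ were zero, the view would be independent of the input. A critic with an edge therefore reveals a direction correlated with $r$, and moving in that direction increases the gain.

For exposure, consider first $\Sigma=I$, where $b^*=X$. Calibration makes $b$ nearly orthogonal to $r$. The remaining correlation $\langle X,r\rangle$ is then nearly $\|r\|^2$, which controls the error of the decoder.

We will use two simple observations. First, $\mathbb E\int\psi\cdot dW=\langle\psi,r\rangle$ for every test $\psi$. We call $b$ *calibrated* if $\langle\psi,r\rangle\le2\kappa$ for every test. Second, if $\Gamma(b)\ge0$, then

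$$\|r\|\le M_0,\qquad\|b\|\le2M_0,\qquad\|q\|\le3M_0. \tag{3}$$

**Lemma B.1 (Gain is information).** *Every predictor satisfies*
$$\Gamma(b)\le I(\Phi;V)+\mathcal D_0,\qquad\mathbb E\,\mathrm{KL}(P_{V|U}\|P_{\hat V|U})\le\tfrac12\|r\|^2 .$$

**Lemma B.2 (Exposure).** *If a predictor $b$ is calibrated and $\Gamma(b)\ge0$, then*
$$\sigma^2\|r\|^2\le\sum_k\alpha_k\tilde\alpha_k+2\epsilon\sigma^2 .$$

**Lemma B.3 (Projection and calibration).** *Projecting a process of nonnegative gain lowers its gain by at most $2M_0^3/R$. If a predictor has $\Gamma(b)\ge0$ and a test has $\langle\psi,r\rangle\ge\kappa$, then the projected calibration update raises the gain by at least $\kappa^2/(36M_0^2)$.*

**Lemma B.4 (Any shortcut gives progress).** *If a predictor has $\Gamma(b)\ge0$ and $(g,s)$ has edge at least $\gamma$, then the projected update of Step 3 raises the gain by at least $\gamma^2/32$.*

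*Proof of Theorem 4.1.* Suppose first that all estimates are accurate. Then each calibration update has $\langle\psi,r\rangle\ge\kappa$, and $b$ is calibrated whenever the learner is called.

The gain starts at zero. By Lemmas B.3 and B.4 it increases at every update, and it never exceeds $\mathcal D$. So there are at most $18M_0^4/\kappa^2$ calibration updates in total. After $T$ encoders we have $\Gamma(b)\ge\gamma^2T/32$, and Lemma B.1 gives (a).

For (b), Cauchy–Schwarz and calibration give

$$\mathbb E|\tilde V-V|^2\le\|b\|^2=2\Gamma(b)-2\langle b,r\rangle\le2I(\Phi;V)+2\mathcal D_0+4\kappa ,$$

and $4\kappa\le\epsilon$.

For (c), the law $P_{\hat V|U}$ depends on $U$ only through $\Phi$. Hence

$$\mathbb E\,\mathrm{KL}(P_{V|U}\|P_{\hat V|U})=I(U;V\mid\Phi)+\mathbb E\,\mathrm{KL}(P_{V|\Phi}\|P_{\hat V|\Phi}),$$

which gives the first inequality. Lemmas B.1 and B.2 give the second.

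It remains to bound the cost. An updated predictor at time $t$ uses only the previous predictor *on the same path* up to time $t$, and at most $2N$ evaluations of a critic. Computing all the intermediate predictors together, one grid point at a time, therefore has cost linear in the number of updates. This applies both to views and to the decoder.

Each variable $\int\psi\cdot dW$ is a sum of $L$ inner products of vectors with polynomially bounded fourth moments, because $|b_t|\le R$. It thus has polynomially bounded variance. Chebyshev's inequality and a union bound show that polynomially many samples make all the estimates accurate with probability at least $1-\epsilon$. We halt if the stated bounds on the number of updates are exceeded. ∎

*Proof of Corollary 4.2.* When the learner stops, Theorem 4.1(c) bounds the expected divergence by $\Delta$. The divergence between the laws of $(U,V_1,\dots,V_J)$ and $(U,\hat V_1,\dots,\hat V_J)$ is then at most $J\Delta$. Pinsker's inequality gives the first claim.

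In the model of Tamkin et al., $\frac1J\sum_j\mu_k^\top V_j$ equals $\alpha_kz_k$ plus independent Gaussian noise of variance at most $1/J$. Its sign is wrong with probability at most $\frac1\pi\arctan\big(1/(\alpha_k\sqrt J)\big)$. This gives the second claim. ∎

### B.4 Proofs of Lemmas

*Proof of Lemma B.1.* Let $\mathbb W$ be the law of Brownian motion on the grid. Let $\hat P$ be the law of the decoder's path given $(\Phi,\omega)$. Multiplying its Gaussian transition densities gives

$$\log\frac{d\hat P}{d\mathbb W}(B)=\int_0^1b_t\cdot dB_t-\frac12\int_0^1|b_t|^2dt .$$

By Fact 1, the expectation of this quantity under the true bridge is $\Gamma(b)$.

Given its endpoint, the path $B$ has the same law as under $\mathbb W$, also after conditioning on $(U,\omega)$ or on $(\Phi,\omega)$. So the divergence of its conditional law from $\mathbb W$ equals that of its endpoint from $\mathcal N$. It follows that

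$$\mathbb E\,\mathrm{KL}(P_{B|\Phi,\omega}\|\hat P)=I(\Phi;V)+\mathcal D_0-\Gamma(b),$$

$$\mathbb E\,\mathrm{KL}(P_{B|U,\omega}\|\hat P)=\mathcal D-\Gamma(b)=\tfrac12\|r\|^2 .$$

The first quantity is nonnegative. In the second, discarding the seed and keeping only the endpoint can only lower the divergence. ∎

*Proof of Lemma B.2.* Since $X$ is $\mathcal F_0$-measurable, $\mathbb E[X\cdot\beta_1]=0$. Regarding $X$ as a constant process, we get

$$\sum_k\alpha_k\tilde\alpha_k=\mathbb E[X\cdot W_1]=\langle X,r\rangle .$$

Put $q_t^\circ=B_t-tb_t$. By (2) and $\Lambda_t=I-t(I-\Sigma)$,

$$X=\Lambda_t(r_t+b_t)+(I-\Sigma)B_t=\Lambda_tr_t+b_t+(I-\Sigma)q^\circ_t .$$

This gives the exact identity

$$\sum_k\alpha_k\tilde\alpha_k=\langle\Lambda r,r\rangle+\langle b,r\rangle+\langle(I-\Sigma)q^\circ,r\rangle. \tag{4}$$

The first term is at least $\sigma^2\|r\|^2$. The entries of $I-\Sigma$ are at most one in absolute value, so calibration gives

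$$|\langle b,r\rangle|+|\langle(I-\Sigma)q,r\rangle|\le2\kappa+2n^2\kappa\le\epsilon\sigma^2 .$$

Fact 1 gives $\|q^\circ-q\|\le\sqrt{n/L}+2R/L$. By (3), replacing $q$ by $q^\circ$ therefore costs at most

$$M_0\big(\sqrt{n/L}+2R/L\big)\le\epsilon\sigma^2, \tag{5}$$

by the choice of $L$. Substituting these bounds into (4) proves the lemma. ∎

*Proof of Lemma B.3.* Let $\Pi$ be the projection onto the ball of radius $R$. The fourth moment bound gives $\|b^*-\Pi b^*\|\le M_0^2/R$. Since $\Pi$ is a contraction, any process $b'$ satisfies

$$\|b^*-\Pi b'\|\le\|b^*-b'\|+M_0^2/R .$$

If $\Gamma(b')\ge0$, then $\|b^*-b'\|\le M_0$. Squaring shows that $\Gamma(\Pi b')\ge\Gamma(b')-2M_0^3/R$.

For the second claim, (3) gives $\|\psi\|\le3M_0$. With $\lambda=\kappa/(9M_0^2)$,

$$\Gamma(b+\lambda\psi)-\Gamma(b)=\lambda\langle\psi,r\rangle-\tfrac12\lambda^2\|\psi\|^2\ge\frac{\kappa^2}{18M_0^2}.$$

By the choice of $R$, projection loses at most half of this. ∎

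*Proof of Lemma B.4.* Write $A=g(U)$, let $G\sim\mathcal N$ be independent of everything else, and define

$$f(a,v)=1+\frac\gamma8\Big(s(a,v)-\mathbb E\,s(g(U'),v)\Big),\qquad F_t(a,w)=\mathbb E f(a,w+\sqrt{1-t}\,G).$$

Then $|f-1|\le\gamma/4\le1/4$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/4$, we obtain

$$\mathbb E\log f(A,W_1)\ge\frac{\gamma^2}8-\frac{\gamma^2}{16}=\frac{\gamma^2}{16}.$$

We also have $\mathbb E\log F_0(A,0)\le\log\mathbb Ef(A,G)=0$.

*The ideal update.* Let $\phi_t=\nabla_w\log F_t(A,W_t)$ for $t<1-\delta$, and $\phi_t=0$ afterwards. For $t\le1-\delta$, we have $F_t\ge3/4$, and the directional derivatives of $F_t$ of order $j\le3$ are $O(\delta^{-j/2})$. For $j=1$, the formula $\nabla F_t=\mathbb E[(f-1)G]/\sqrt{1-t}$ gives $|\phi_t|\le\delta^{-1/2}$.

The heat equation implies $(\partial_t+\frac12\Delta_w)\log F=-\frac12|\nabla_w\log F|^2$. Since $dW=r\,dt+d\beta$, Itô's formula gives

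$$\mathbb E\log F_{1-\delta}(A,W_{1-\delta})-\mathbb E\log F_0(A,0)=\langle\phi,r\rangle-\tfrac12\|\phi\|^2=\Gamma(b+\phi)-\Gamma(b).$$

By Jensen's inequality, the first term is at least $\mathbb E\log f(A,W_{1-\delta}+\sqrt\delta\,G)$.

We have $\mathbb E|r_t|^2\le4R^2$. By Fact 2 and Pinsker's inequality, the laws of $(A,W_1)$ and $(A,W_{1-\delta}+\sqrt\delta\,G)$ are within total variation $R\sqrt\delta\le\gamma^2/128$. The range of $\log f$ has length less than one. Hence

$$\Gamma(b+\phi)-\Gamma(b)\ge\frac{\gamma^2}{16}-\frac{\gamma^2}{128}. \tag{6}$$

*The computed update.* Fix a grid time $t<1-\delta$ and condition on $(A,W_t)$. The average $\frac1N\sum_jf_jG_j/\sqrt{1-t}$ is unbiased for $\nabla F_t$, with mean squared error $O(n/(N\delta))$. The average $\frac1N\sum_jf_j$ is unbiased for $F_t$, has variance at most $1/N$, and is always at least $3/4$. Their ratio $\hat\phi_t$ thus estimates $\phi_t$ with mean squared error $O(n/(N\delta))$.

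By the derivative bounds and the heat equation, $\nabla\log F_t(a,w)$ is $O(n\delta^{-3/2})$-Lipschitz in $(t,w)$ for $t\le1-\delta$. Also, the $L^2$ norm of $W_t-W_{\underline t}$ is at most $\sqrt{n/L}+2R/L$. For an absolute constant $C$, therefore,

$$\|\hat\phi-\phi\|\le\zeta:=C\sqrt{\frac n{N\delta}}+Cn\delta^{-3/2}\Big(\sqrt{\frac nL}+\frac RL\Big).$$

Since $\|r-\phi\|\le M_0+\delta^{-1/2}$, the choice of $N$ and $L$ gives

$$|\Gamma(b+\hat\phi)-\Gamma(b+\phi)|\le\zeta\big(M_0+\delta^{-1/2}+\zeta\big)\le\frac{\gamma^2}{128}. \tag{7}$$

By Lemma B.3, projection costs at most $2M_0^3/R\le\gamma^2/64$. Together with (6) and (7), this leaves an increase of at least $\gamma^2/32$. ∎

### B.5 Proof of Theorem 4.3

Given $\Phi$, the view $V$ has a density $\nu$ that is a mixture of Gaussians with covariance $\Sigma$. This density is smooth and positive, and it has finite Fisher information. Differentiating the mixture gives

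$$\mathbb E[X\mid V,\Phi]=V+\Sigma\nabla\log\nu(V),\qquad\nabla^2(-\log\nu)\preceq\Sigma^{-1}. \tag{8}$$

The constraints on $\tilde V$ say exactly that its law given $\Phi$ is $\pi=P_V$. By Fact 3, $V^\Phi=\Psi(V)$, where $\Psi$ is the optimal map from $\nu$ to $\pi$. Being unique, this map can be chosen measurably in $\Phi$. Write $H=\nabla\Psi\succ0$.

We use the following form of integration by parts. Let $p$ be a smooth positive density with finite Fisher information. If $S\in L^2(p)$ is a smooth vector field with $\operatorname{div}S\ge0$, then

$$\mathbb E_p\operatorname{div}S=-\mathbb E_p[S\cdot\nabla\log p]. \tag{9}$$

To prove this, insert smooth cutoffs that increase to one and whose gradients tend uniformly to zero. Then apply monotone convergence on the left and dominated convergence on the right.

**Part (a).** The view $V^\Phi$ is a function of $(\Phi,V)$ and is independent of $\Phi$. With $A=g(U)$,

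$$I(A;V\mid\Phi)\ge I(A;V^\Phi\mid\Phi)=I(A,\Phi;V^\Phi)\ge I(A;V^\Phi)\ge\gamma^2/2 .$$

The last step is Pinsker's inequality. The chain rule completes the proof.

**Part (b).** Condition on $\Phi$. Apply (9) to $\Psi^{-1}$ under $\mathcal N$, and to $\Sigma\Psi$ under $\nu$. With (8), this gives

$$\mathbb E[X\cdot\Psi(V)]=\mathbb E[V\cdot\Psi(V)]+\mathbb E[\nabla\log\nu(V)\cdot\Sigma\Psi(V)]=\mathbb E\big[\operatorname{tr}H^{-1}-\operatorname{tr}(\Sigma H)\big].$$

Let $Q=\Sigma^{1/4}H\Sigma^{1/4}$. By (8) and Fact 3, $0\prec Q\preceq I$. Since $1/x-x\ge-2\log x$ on $(0,1]$,

$$\operatorname{tr}H^{-1}-\operatorname{tr}(\Sigma H)=\operatorname{tr}\big(\Sigma^{1/2}(Q^{-1}-Q)\big)\ge\sigma\operatorname{tr}(Q^{-1}-Q)\ge-2\sigma\log\det Q .$$

Let $h$ denote differential entropy. The change of variables formula gives $\mathbb E\log\det H=h(\mathcal N)-h(\nu)$. Hence

$$-\mathbb E\log\det Q=h(\nu)-h(\mathcal N(0,\Sigma)).$$

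The average of the right side over $\Phi$ is $h(V\mid\Phi)-h(V\mid U)=I(U;V\mid\Phi)$. This proves the inequality.

For sharpness, take the model of Tamkin et al. with $K=1$, $n=2$ and $\mu_1=e_1$, and let $\Phi=U_1+\lambda U_2$. Put $v^2=\operatorname{Var}(V_1\mid\Phi)$. The optimal map standardizes $V_1$ given $\Phi$. Thus $\alpha_1\tilde\alpha_1=(v^2-\sigma^2)/v$ and $I(U;V\mid\Phi)=\log(v/\sigma)$. As $\lambda\to0$ we have $v\downarrow\sigma$, and the ratio tends to $2\sigma$.

**Part (c).** Take $\xi$ independent of $(\Phi,X,X')$. Since $\mathbb EX'=0$ and $V^\Phi$ is independent of $(\Phi,X')$, we have $\mathbb E[X'\cdot\Psi(X+\xi)]=0$. By the symmetry between $X$ and $X'$,

$$2\sum_k\alpha_k\tilde\alpha_k=\mathbb E\big[(X'-X)\cdot\big(\Psi(X'+\xi)-\Psi(X+\xi)\big)\big]. \tag{10}$$

Fix $\Phi,X,X'$ and write $X'-X=De$, with $D\ge0$ and $|e|=1$. The expression inside (10) equals

$$D\int_0^De^\top H(X+te+\xi)\,e\,dt .$$

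Put $\eta=\mathbb E_\xi\operatorname{tr}H^{-1}(X+\xi)$ and $\ell=\exp(t\,e\cdot\xi-t^2/2)$. We shift the Gaussian, use $e^\top He\ge1/\operatorname{tr}H^{-1}$, and apply Cauchy–Schwarz:

$$\mathbb E_\xi\,e^\top H(X+te+\xi)\,e\ge\mathbb E_\xi\frac{\ell}{\operatorname{tr}H^{-1}(X+\xi)}\ge\frac{(\mathbb E_\xi\sqrt\ell)^2}{\eta}=\frac{\exp(-t^2/4)}{\eta}.$$

For $t\le1$ the numerator is at least $3/4$. Substituting into (10) and applying Cauchy–Schwarz again gives

$$2\sum_k\alpha_k\tilde\alpha_k\ge\frac34\,\mathbb E\frac{\min\{D,1\}^2}{\eta}\ge\frac34\,\frac{(\mathbb E\min\{D,1\})^2}{\mathbb E\eta}.$$

Finally, $\nabla\log\pi(V)=-\mathbb E[\xi\mid V]$, so $\pi$ has Fisher information at most $n$. Applying (9) to $\Psi^{-1}$ under $\pi$ and averaging over $\Phi$ yields

$$\mathbb E\eta=-\mathbb E\big[V\cdot\nabla\log\pi(V^\Phi)\big]\le\sqrt{n\,\mathbb E|V|^2}\le\mathbb E|V|^2 .$$

This proves (c). ∎
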